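# Risk-Limiting Dynamic Contracts with Limits That Hold at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-limiting dynamic contract bounds the variance of an agent's payoff as seen at signing. This paper asks how much risk a principal with exponential utility can transfer if the limit must also hold, conditionally, at every later time. We study the first-best Brownian setting and allow any closed limit on the payoff distribution that respects the convex order. Let $\kappa$, assumed positive and finite, be the largest scale at which the agent accepts a centered exponential loss. A variance limit $S$ has $\kappa=\sqrt S$. For fixed limits and bounded payoff rates and volatilities, the principal's value over a horizon $T$ equals, up to $o(T)$, her value when each agent has exponential utility with risk tolerance $\kappa$. The error is $O(\log T)$ for variance and other absolute-moment limits. An explicit high-water-mark compensation attains this accuracy. Moreover, under a variance limit, every feasible compensation can be replaced by a high-water-mark compensation at a cost of at most $(1+\log 2)\sqrt S$, almost surely and for every horizon. In direct load control with an uncapped lognormal price and nondegenerate forecast errors, every contract that keeps all the limits in force has objective value $-\infty$.

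## I. Introduction

A load-serving entity that balances supply and demand in real time is exposed to price spikes and forecast errors. Yang, Callaway and Tomlin [1], [2] proposed contracts under which the entity controls its customers' loads and passes part of this exposure to them. Each customer is promised an expected payoff of at least $b$ and a variance of at most $S$. Such a promise can be made without knowing the customer's utility function.

The variance is measured only at time zero. The solution method of [1] tracks the risk that the customer can still be asked to bear through a state $y_t$. This state starts at $S$ and must stay nonnegative, but it has no ceiling. A customer who signed for variance $S$ in the morning may therefore face a much larger conditional variance in the afternoon. What is the customer's risk share worth to the entity if this is forbidden? We call a limit that holds at all times a *standing* limit.

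Several lines of work are related. Optimal insurance under a static variance limit is characterized in [3]. The demand response contracts of [4], [5] assume that customers have exponential utility, and for such agents it is classical that risk tolerances add under efficient sharing [6]. In portfolio choice, a drawdown constraint is equivalent in the long run to a change of utility function [7], [8]. The proof in [8] uses Azéma–Yor martingales [9], [10], which are also our main construction. The constraint there concerns the realized wealth path, whereas ours concerns conditional distributions of a terminal payoff.

A standing variance limit says that a martingale has bounded mean oscillation (BMO). For functions on an interval, the sharp John–Nirenberg exponent is known for every $L^p$-based BMO norm with $p\ge1$ [11]–[14]. Sharp martingale estimates for $p=2$ appear in [15]. Coifman and Rochberg [16] represent BMO functions through logarithms of maximal functions, with coefficients bounded by an unspecified multiple of the norm. To our knowledge, contracts with standing limits have not been analyzed in this literature or in contract theory.

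In this paper, we show that a standing limit acts over long horizons as a risk tolerance. A single question determines this tolerance: what is the largest centered exponential loss that the customer accepts? Thus an exponential-utility model of the customer emerges from a contract that assumes no utility function.

The theoretical contribution has three parts. Theorem 1 is a pathwise bound of Coifman–Rochberg type, with the exact coefficient, for convex expected-loss limits of moderate growth. Theorem 2 finds the sharp John–Nirenberg exponent of Brownian martingales for every closed limit that respects the convex order and has $0<\kappa<\infty$. The limit need not come from a norm or an expectation. Theorem 3 uses these results to remove the risk constraints from the design problem for $n$ heterogeneous customers with common price noise, with finite-horizon error bounds.

Section II gives the setting. Section III studies the compensation of one customer, and Section IV treats contract design. Section V applies the results to direct load control.

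## II. The Setting

### A. Payoff Functions

We use the model of [1]. Let $W^0,\dots,W^n$ be independent Brownian motions on $[0,T]$. Let $\{\mathcal F^{(i)}_t\}$ be the augmented filtration of $(W^0,W^i)$, and let $\mathcal G=\sigma(W^0)$. The log-price and the state of customer $i$'s load satisfy

$$dw_t=r_0(\nu(t)-w_t)\,dt+\sigma_0(t)\,dW^0_t,\qquad dx^i_t=f_i(x^i_t,u^i_t)\,dt .$$

The control $u^i$ is $\mathcal F^{(i)}_t$-progressively measurable with values in a compact set. The compensation $C^i$ is $\mathcal F^{(i)}_T$-measurable. The payoffs of customer $i$ (an agent) and of the entity (the principal) are

$$J^A_i=\int_0^T r^A_i\,dt+\int_0^T\sigma^A_i\,dW^i_t+C^i,\qquad J^P=\sum_{i=1}^n\Big(\int_0^T r^P_i\,dt+\int_0^T\sigma^P_i\,dW^i_t-C^i\Big).$$

The running payoffs depend on $(t,w_t,x^i_t,u^i_t)$, and the volatilities depend on $(t,w_t)$. Given the participation payoff $b_i$, define the customer's *loss* and the *surplus* by

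$$L^i:=b_i-J^A_i,\qquad X_i(u^i):=\int_0^T(r^P_i+r^A_i)\,dt+\int_0^T(\sigma^P_i+\sigma^A_i)\,dW^i_t-b_i .$$

Given $u^i$, choosing $C^i$ amounts to choosing $L^i$, and $J^P=\sum_i(X_i+L^i)$. We assume that every $X_i(u^i)$ is integrable. In direct load control,

$$r^P_i+r^A_i=\lambda_t\,(p_i(t)-l_i(t)-u^i_t)+r_i(x^i_t,u^i_t),\qquad \sigma^P_i+\sigma^A_i=-\lambda_t\tilde\sigma_i(t). \tag{1}$$

Here $\lambda_t=e^{w_t}$ is the price, $p_i$ the day-ahead purchase, $l_i$ the load forecast, $\tilde\sigma_i$ the volatility of the forecast error, and $r_i$ the comfort level.

For a risk tolerance $k>0$, write

$$U_k(Z):=-k\log\mathbb E[e^{-Z/k}]\in[-\infty,\infty),$$

and define $U_k(Z\mid\mathcal G)$ with a conditional expectation. The principal has risk aversion $\theta>0$ and maximizes $U_\tau(J^P)$, where $\tau:=1/\theta$.

### B. Standing Risk Limits

For a mean-zero law $\mu$ on $\mathbb R$, let $G_\mu(\alpha)$ be the integral of its quantile function over $(1-\alpha,1)$. This function is continuous and concave, and it vanishes at $0$ and $1$. If $Z\sim\mu$, then $\mathbb E[Z1_E]\le G_\mu(\mathbb P(E))$ for every event $E$.

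Write $\mu\preceq\mu'$ for the convex order. For mean-zero laws it is equivalent to $G_\mu\le G_{\mu'}$. It is also equivalent to $\int(x-c)_+d\mu\le\int(x-c)_+d\mu'$ for all $c$ [17, Sec. 3.A].

A *risk limit* is a nonempty set $\mathcal A$ of mean-zero laws such that

1. $\mu\in\mathcal A$ whenever $\mu\preceq\mu'$ for some $\mu'\in\mathcal A$;
2. $\mathcal A$ is closed in the Wasserstein-1 distance.

We identify a random variable with its law when testing membership. Let $\xi$ be exponentially distributed with mean one. The *tolerance* of $\mathcal A$ is

$$\kappa:=\sup\{k\ge0:\ k(\xi-1)\in\mathcal A\}. \tag{2}$$

Throughout, we assume $0<\kappa<\infty$. The supremum is attained by closedness.

**Example 1.** An *expected-loss limit* is a set $\{\mu:\int\varphi\,d\mu\le S\}$ with $S>0$. Here $\varphi:\mathbb R\to[0,\infty)$ is convex and not identically zero, $\varphi(0)=0$, and $\varphi(2x)\le B_\varphi\varphi(x)$ for some constant $B_\varphi$. The map $k\mapsto\mathbb E\varphi(k(\xi-1))$ is finite, convex and unbounded, and it vanishes at zero. Hence $0<\kappa<\infty$ and $\mathbb E\varphi(\kappa(\xi-1))=S$. The first three limits below are of this type.

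| Limit on a centered loss $Z$ | Tolerance $\kappa$ |
|---|---|
| Variance: $\mathbb E Z^2\le S$ | $\sqrt S$ |
| Semivariance: $\mathbb E Z_+^2\le S$ | $\sqrt{eS/2}$ |
| Mean absolute deviation: $\mathbb E\lvert Z\rvert\le S$ | $eS/2$ |
| Mean of the worst fraction $\alpha\in(0,1)$ at most $S$ | $S/\log(1/\alpha)$ |

An integrable loss $L^i$ satisfies the *standing limit* $\mathcal A_i$ if, for every $\mathcal F^{(i)}_t$-stopping time $\rho\le T$,

$$\mathrm{Law}\big(L^i-\mathbb E[L^i\mid\mathcal F^{(i)}_\rho]\ \big|\ \mathcal F^{(i)}_\rho\big)\in\mathcal A_i\quad\text{a.s.} \tag{3}$$

The condition in [1] is the variance case of (3), imposed only at $\rho=0$.

Participation requires $\mathbb E L^i\le0$. Adding a constant to $L^i$ does not affect (3), so the principal may take $\mathbb E L^i=0$. We call a mean-zero loss satisfying (3) *feasible*. The design problem is

$$V:=\sup\Big\{U_\tau\Big(\sum_{i=1}^n(X_i(u^i)+L^i)\Big):\ u \text{ a control},\ L^1,\dots,L^n\text{ feasible}\Big\}. \tag{4}$$

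## III. High-Water-Mark Compensation

In this section we fix one customer and omit the index $i$. All local martingales of the filtration are continuous. We write $L_t:=\mathbb E[L\mid\mathcal F_t]$, and a bar denotes a running maximum. The hitting time of a level that is not reached by time $T$ is $\infty$.

Let $\mathcal M$ be the set of nonnegative local martingales on $[0,T]$ that start at one. For $M\in\mathcal M$, consider the Azéma–Yor process

$$H_t(M):=\log\bar M_t+\frac{M_t}{\bar M_t}-1 .$$

We call $\kappa H_T(M)$ a *high-water-mark loss*. The next lemma shows that every such loss is feasible. Part (i) is standard [9], [10].

**Lemma 1.** *Let $M\in\mathcal M$ and $H=H(M)$.*

*(i) $H$ is a martingale with $H_0=0$ and $dH_t=dM_t/\bar M_t$. Moreover, $H_T\ge\log M_T$ and $H_T\ge\log\bar M_T-1$.*

*(ii) For every stopping time $\rho\le T$, the conditional law of $H_T-H_\rho$ given $\mathcal F_\rho$ is a.s. dominated in the convex order by the law of $\xi-1$.*

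*Consequently, $\kappa H_T$ is feasible for every risk limit with tolerance $\kappa$.*

*Proof.* The process $\bar M$ increases only where $M=\bar M$, so Itô's formula gives $dH=dM/\bar M$. We have $-1\le H_t\le\log\bar M_T$ and $\mathbb P(\bar M_T\ge c)\le1/c$. Thus $H$ is dominated by an integrable variable and is a martingale. The two lower bounds follow from $z-1\ge\log z$ and $z\ge0$, with $z=M_T/\bar M_T$.

For (ii), put $z:=M_\rho/\bar M_\rho\in[0,1]$ and note that $H_T-H_\rho\ge-z$. It suffices to prove, for each rational $c$, that

$$\mathbb E[(H_T-H_\rho-c)_+\mid\mathcal F_\rho]\le\mathbb E(\xi-1-c)_+ . \tag{5}$$

On $\{c\le-z\}$ the left side equals $-c$, and (5) follows from Jensen's inequality.

On $\{c>-z\}$ set $\ell:=\bar M_\rho e^{z+c}$, and for $t\ge\rho$ define

$$\tilde H_t:=\log\frac{\bar M_t\vee\ell}{\ell}+\frac{M_t}{\bar M_t\vee\ell}.$$

The same calculation as above shows that $\tilde H$ is a nonnegative local martingale. The map $m\mapsto\log m+M_T/m$ is increasing for $m\ge M_T$. Therefore

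$$H_T-H_\rho-c=\log(\bar M_T/\ell)+M_T/\bar M_T\le\tilde H_T .$$

The left side of (5) is thus at most $\tilde H_\rho=ze^{-z-c}\le e^{-1-c}$. Since $c>-1$, this last number equals the right side of (5). ∎

The following theorem is a converse. Up to a constant, a customer with an expected-loss limit can never be charged more than a high-water-mark loss.

**Theorem 1.** *For every expected-loss limit there is a constant $D\ge1$, depending only on $(\varphi,S)$, with the following property. For every feasible $L$ there exists $M\in\mathcal M$ such that*

$$L\le\kappa\log(D\bar M_T)\le\kappa H_T(M)+\kappa(1+\log D)\quad\text{a.s.} \tag{6}$$

*In particular, $\mathbb P(L\ge a)\le De^{-a/\kappa}$ for all $a\ge0$. For a variance limit one can take $D=2$.*

*Proof.* Define

$$g(x):=\mathbb E\varphi(x+\kappa\xi)=\frac1\kappa\int_x^\infty\varphi(v)e^{-(v-x)/\kappa}\,dv .$$

Then $g$ is convex and continuously differentiable, $g-\kappa g'=\varphi$, and $g(-\kappa)=S$. Subtract its tangent at $-\kappa$:

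$$\psi(x):=g(x)-S-\beta(x+\kappa),\qquad\beta:=g'(-\kappa).$$

The function $\psi$ is convex and nonnegative, and

$$\frac{d}{da}\Big[e^{a/\kappa}\psi(L-a)\Big]=\frac{e^{a/\kappa}}{\kappa}\big[\varphi(L-a)-S-\beta(L-a)\big]. \tag{7}$$

We claim that $\psi(0)>0$. Otherwise $g$ is affine on $[-\kappa,0]$. Equality in the midpoint inequality for $g$ then forces $\varphi$ to be affine on $[v-\kappa,v]$ for almost every $v>0$, and hence on $[-\kappa,\infty)$. Since $\varphi\ge0=\varphi(0)$, it vanishes there. This contradicts $S>0$.

The inequality $\varphi(x+y)\le\frac12B_\varphi(\varphi(x)+\varphi(y))$ shows that $\varphi(L-a)$ and $\psi(L-a)$ have an integrable bound when $a$ ranges over a bounded interval. Let

$$F(t,a):=\mathbb E[\psi(L-a)\mid\mathcal F_t].$$

Choose versions that are continuous in $t$ for rational $a$. By convexity in $a$, they extend to a jointly continuous version. Jensen's inequality and continuity give $F(t,a)\ge\psi(L_t-a)$ for all $(t,a)$ simultaneously.

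We next show that the continuous process

$$N_t:=e^{\bar L_t/\kappa}F(t,\bar L_t)$$

is a supermartingale. Define $N^j$ in the same way with $\bar L_t\wedge j$ in place of $\bar L_t$. Let $\rho_a$ be the first time at which $L_t=a$. For $t<t'\le T$ and $E\in\mathcal F_t$, equation (7) and Fubini's theorem give

$$\mathbb E[1_E(N^j_{t'}-N^j_t)]=\int_0^j\frac{e^{a/\kappa}}\kappa\,\mathbb E\Big[1_{E\cap\{t<\rho_a\le t'\}}\big(\varphi(L-a)-S-\beta(L-a)\big)\Big]da .$$

The event in the indicator belongs to $\mathcal F_{\rho_a\wedge T}$, and $L_{\rho_a}=a$ on it. The term containing $\beta$ therefore has mean zero, and the rest has nonpositive mean by (3). Thus $N^j$ is a nonnegative supermartingale. By Fatou's lemma, so is $N$.

Since $\mathbb EL=0$ and $\mathbb E\varphi(L)\le S$,

$$\psi(0)\le N_0=\psi(0)+\mathbb Eg(L)-g(0)\le D\psi(0),\qquad D:=1+\frac{B_\varphi(S+g(0))}{2\psi(0)} .$$

For a variance limit, $\psi(x)=(x+\kappa)^2$. Then $N_0\le2\kappa^2=2\psi(0)$, so $D=2$ suffices.

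The Doob–Meyer decomposition provides $M\in\mathcal M$ with $N\le N_0M$. At a time when $L_t$ attains its overall maximum, $N_t\ge e^{\bar L_T/\kappa}\psi(0)$. Hence $e^{\bar L_T/\kappa}\le D\bar M_T$, which gives the first inequality in (6). The second follows from Lemma 1(i). The tail bound follows from $\mathbb P(\bar M_T\ge c)\le1/c$. ∎

Applying Theorem 1 and Lemma 1 to each customer gives a conclusion that does not depend on the horizon, the surplus or the principal's preferences.

**Corollary 1.** *Suppose that all customers have expected-loss limits. For every feasible contract there is a feasible contract with the same controls and high-water-mark losses under which $J^P$ is smaller by at most $\sum_i\kappa_i(1+\log D_i)$, almost surely. For variance limits this amount is $(1+\log2)\sum_i\sqrt{S_i}$.*

For a general risk limit there is no function $\varphi$ to work with. We use the classical iteration of hitting times (see, e.g., [18]), but choose the length of each step from the current conditional law.

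**Theorem 2.** *Let $\mathcal A$ be a risk limit with tolerance $\kappa$, and let $k>\kappa$. There is $R\in(0,\infty)$, depending only on $(\mathcal A,k)$, such that every feasible $L$ satisfies*

$$\mathbb P(L\ge a)\le e^{R-a/k}\qquad\text{for all }a\ge0 .$$

*Proof.* Let $\xi_R$ equal $\xi-1$ on $\{\xi<R\}$ and $R$ on $\{\xi\ge R\}$. This variable has mean zero, and

$$G_{\xi_R}(\alpha)=\alpha\min\{\log(1/\alpha),R\}.$$

Fix $k_0\in(\kappa,k)$. As $R\to\infty$, $\xi_R\to\xi-1$ in $L^1$. Since $\mathcal A$ is closed, we can fix $R>0$ with $k_0\xi_R\notin\mathcal A$. Choose $h_*\in(0,R)$ such that $k_0(e^{h_*}-1)\le kh_*$.

We claim that every $\mu\in\mathcal A$ admits $h\in[h_*,R]$ with

$$G_\mu(e^{-h})<khe^{-h}. \tag{8}$$

The relation $k_0\xi_R\preceq\mu$ fails, so there is $\alpha\in(0,1)$ with

$$G_\mu(\alpha)<k_0\alpha\min\{\log(1/\alpha),R\}.$$

By concavity, $G_\mu(\alpha)/\alpha$ is nonincreasing and $G_\mu(\alpha)/(1-\alpha)$ is nondecreasing. There are three cases.

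- If $e^{-R}\le\alpha\le e^{-h_*}$, take $h=\log(1/\alpha)$.
- If $\alpha<e^{-R}$, the first monotonicity gives (8) with $h=R$.
- If $\alpha>e^{-h_*}$, the second monotonicity and $\alpha\log(1/\alpha)\le1-\alpha$ give $G_\mu(e^{-h_*})<k_0(1-e^{-h_*})\le kh_*e^{-h_*}$.

This proves the claim. Since (8) is strict, we may take the first suitable $h$ in a fixed dense sequence of $[h_*,R]$. This choice is measurable in $\mu$.

Set $\rho_0=0$ and $a_0=0$. On $\{\rho_j\le T\}$, let $\mu_j$ be the conditional law of $L-a_j$ given $\mathcal F_{\rho_j}$, and let $h_j$ be the step chosen for $\mu_j$. Put $a_{j+1}:=a_j+kh_j$, and let $\rho_{j+1}$ be the first time after $\rho_j$ at which $L_t=a_{j+1}$.

Write $\pi_j:=\mathbb P(\rho_{j+1}\le T\mid\mathcal F_{\rho_j})$. Optional sampling gives

$$kh_j\pi_j=\mathbb E[(L-a_j)1_{\{\rho_{j+1}\le T\}}\mid\mathcal F_{\rho_j}]\le G_{\mu_j}(\pi_j).$$

If $\pi_j\ge e^{-h_j}$, then $kh_j\le G_{\mu_j}(\pi_j)/\pi_j\le e^{h_j}G_{\mu_j}(e^{-h_j})$, contrary to (8). Hence $\pi_j<e^{-h_j}$. It follows that $Z_j:=e^{a_j/k}1_{\{\rho_j\le T\}}$ is a nonnegative supermartingale with $Z_0=1$.

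Since the paths of $L_t$ are bounded, there is a last index $j$ with $\rho_j\le T$. For that index, $L<a_{j+1}\le a_j+kR$. Thus $L\ge a$ implies $\sup_jZ_j\ge e^{a/k-R}$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

The number $\kappa$ cannot be lowered in either theorem. Let $M^\circ$ be the process $1+\int_0^t(T-s)^{-1/2}dW^0_s$, stopped when it hits zero. It does so before $T$, and optional stopping gives $\mathbb P(\bar M^\circ_T\ge c)=1/c$ for $c\ge1$. The feasible loss $\kappa H_T(M^\circ)$ therefore has exactly the law of $\kappa(\xi-1)$.

For $\varphi(x)=|x|^p$ and $S=1$, the exponent $1/\kappa=\|\xi-1\|_p$ agrees with the constant found on an interval in [11]–[14]. For $p>2$, attainment of that constant in the tail bound is conjectured in [14]. Theorem 1 proves the corresponding statement for Brownian martingales.

## IV. Contract Design under Standing Limits

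### A. Reformulation

For a control $u$ and a vector $k=(k_1,\dots,k_n)\ge0$, define

$$\Phi(u;k):=U_{\tau+k_1+\dots+k_n}\Big(\sum_{i=1}^nU_{\tau+k_i}\big(X_i(u^i)\mid\mathcal G\big)\Big).$$

Let $\boldsymbol\kappa:=(\kappa_1,\dots,\kappa_n)$ and $K:=\sum_i\kappa_i$. We compare (4) with the problem

$$\Phi^*:=\sup_u\Phi(u;\boldsymbol\kappa), \tag{9}$$

which contains neither compensations nor risk constraints. The first step is the usual Hölder argument for exponential utilities (see, e.g., [19]), applied at two levels.

**Lemma 2.** *(i) Let $k_i>0$, and let $L^i$ be $\mathcal F^{(i)}_T$-measurable with $\mathbb Ee^{L^i/k_i}<\infty$. Then*

$$U_\tau\Big(\sum_i(X_i+L^i)\Big)\le\Phi(u;k)+\sum_ik_i\log\mathbb Ee^{L^i/k_i}. \tag{10}$$

*(ii) The map $k\mapsto\Phi(u;k)$ is concave. It is bounded above by $\mathbb E\sum_iX_i$, and $\Phi(u;0)=U_\tau(\sum_iX_i)$.*

*Proof.* Hölder's inequality gives

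$$U_{k+k'}(Z+Z')\ge U_k(Z)+U_{k'}(Z'), \tag{11}$$

and the same holds conditionally on $\mathcal G$. Put $Z_i:=U_\tau(X_i+L^i\mid\mathcal G)$ and $Z_i':=U_{k_i}(-L^i\mid\mathcal G)$. Then $U_{\tau+k_i}(X_i\mid\mathcal G)\ge Z_i+Z_i'$. Monotonicity and (11) give

$$\Phi(u;k)\ge U_\tau\Big(\sum_iZ_i\Big)+\sum_iU_{k_i}(Z_i').$$

The $\sigma$-fields $\mathcal F^{(i)}_T$ are conditionally independent given $\mathcal G$. Hence the first term equals $U_\tau(\sum_i(X_i+L^i))$. Also, $U_{k_i}(Z_i')=-k_i\log\mathbb Ee^{L^i/k_i}$. This proves (i).

The map $(k,Z)\mapsto U_k(Z)$ is positively homogeneous, so it is concave by (11). It is also nondecreasing in $Z$. Both properties hold conditionally, and the composition $\Phi(u;\cdot)$ is therefore concave. The remaining statements follow from Jensen's inequality and conditional independence. ∎

We now construct the contract. Given $u$ with $\Phi(u;\boldsymbol\kappa)>-\infty$, let $Y_i:=U_{\tau+\kappa_i}(X_i\mid\mathcal G)$, which is a.s. finite. Set

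$$q_i:=\exp\Big(-\frac{X_i-Y_i}{\tau+\kappa_i}\Big),\qquad q_0:=\exp\Big(-\frac{\sum_iY_i-\Phi(u;\boldsymbol\kappa)}{\tau+K}\Big).$$

Then $\mathbb E[q_i\mid\mathcal G]=1$ and $\mathbb Eq_0=1$. Define

$$M^i_t:=\mathbb E[q_0q_i\mid\mathcal F^{(i)}_t],\qquad L^i:=\kappa_iH_T(M^i). \tag{12}$$

The error bounds use the largest risk premium that the principal would incur without sharing any risk:

$$\Delta:=\sup_u\Big\{\mathbb E\sum_iX_i(u^i)-U_\tau\Big(\sum_iX_i(u^i)\Big)\Big\}.$$

**Theorem 3.** *Let the customers have risk limits $\mathcal A_i$ with tolerances $\kappa_i\in(0,\infty)$.*

*(i) The contract (12) is feasible, and its objective value is at least $\Phi(u;\boldsymbol\kappa)$. Hence $V\ge\Phi^*$.*

*(ii) For every $\varepsilon>0$ there are finite constants $c(\mathcal A_i,\varepsilon)$, depending only on their arguments, such that whenever $\Delta<\infty$,*

$$V\le\Phi^*+\varepsilon\Delta+\sum_ic(\mathcal A_i,\varepsilon).$$

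*(iii) If all the limits are expected-loss limits and $\Delta<\infty$, then*

$$V\le\Phi^*+K\log\Big(1+\frac\Delta K\Big)+\sum_i\kappa_i(2+\log D_i).$$

*For variance limits, $K=\sum_i\sqrt{S_i}$ and the last sum is less than $3K$.*

*Proof.* Feasibility follows from Lemma 1, which also gives $L^i\ge\kappa_i\log(q_0q_i)$. Substituting the definitions of $q_i$ and $q_0$, we obtain

$$\sum_i(X_i+L^i)\ge\sum_i\big(X_i+\kappa_i\log(q_0q_i)\big)=\Phi(u;\boldsymbol\kappa)-\tau\log(q_0q_1\cdots q_n). \tag{13}$$

By conditional independence, $\mathbb E[q_0q_1\cdots q_n]=1$. Applying $U_\tau$ to (13) proves (i).

For the upper bounds we need two estimates. First, Lemma 2(ii) gives, for $m\ge1$,

$$\Phi(u;m\boldsymbol\kappa)\le\Phi(u;\boldsymbol\kappa)+(m-1)\big(\Phi(u;\boldsymbol\kappa)-\Phi(u;0)\big)\le\Phi^*+(m-1)\Delta. \tag{14}$$

Second, suppose that $\mathbb P(L\ge a)\le De^{-a/k}$ for all $a\ge0$, where $D\ge1$. Then $L$ is stochastically dominated by $k(\log D+\xi)$. For $\delta>0$ and $k'=(1+\delta)k$, this yields

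$$k'\log\mathbb Ee^{L/k'}\le k\log D+(1+\delta)k\log(1+1/\delta)\le k\big(1+\log D+\log(1+1/\delta)\big). \tag{15}$$

For (iii), apply (10) with $k=(1+\delta)\boldsymbol\kappa$. By Theorem 1, (14) and (15),

$$V\le\Phi^*+\delta\Delta+K\log(1+1/\delta)+\sum_i\kappa_i(1+\log D_i).$$

Take $\delta=K/\Delta$, or let $\delta\to\infty$ if $\Delta=0$.

For (ii), choose $\delta$ with $(1+\delta)^2=1+\varepsilon$. Theorem 2 gives the tail bound with $k=(1+\delta)\kappa_i$ and $D=e^R$. Combine (10) at $(1+\varepsilon)\boldsymbol\kappa$ with (14) and (15). ∎

The value $\Phi^*$ has a direct interpretation. Suppose that customer $i$ has no risk limit and accepts any payoff with $U_{\kappa_i}(J^A_i)\ge b_i$, that is, $\mathbb Ee^{L^i/\kappa_i}\le1$. By (10), the principal's value is then at most $\Phi^*$. By the equality in (13), the losses $\kappa_i\log(q_0q_i)$ attain $\Phi(u;\boldsymbol\kappa)$. Thus $\Phi^*$ is exactly the principal's value against exponential-utility customers with risk tolerances $\kappa_i$.

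In (9), price risk is evaluated with tolerance $\tau+K$, and customer $i$'s own noise with tolerance $\tau+\kappa_i$. Each $\kappa_i$ counts in full at both levels. To leading order, the risk share does not have to be divided between the two sources of risk.

**Corollary 2.** *Fix $n$, $\theta$ and the risk limits. Suppose that $|r^P_i+r^A_i|\le B$ and $|\sigma^P_i+\sigma^A_i|\le B$ along all controlled trajectories, with $B$ independent of $T$. Then $0\le V-\Phi^*=o(T)$ as $T\to\infty$. For expected-loss limits, $V-\Phi^*=O(\log T)$.*

*Proof.* The sum of the stochastic integrals in $\sum_iX_i$ has quadratic variation at most $nB^2T$. Its exponential supermartingale gives $\Delta\le nT(2B+\theta B^2/2)$. Apply Theorem 3. ∎

The hypothesis holds for (1) when the price is capped and the purchases, forecasts, volatilities and comfort levels are bounded.

**Example 2.** Theorem 3 uses only the measurability and integrability of the surpluses. In that generality, the logarithmic term in (iii) is sharp, including its coefficient. Let $n=1$, let $A:=\log\bar M^\circ_T$, and let $X:=-(\tau+\kappa)(A\wedge R)$. Since $\mathbb Ee^{A\wedge R}=1+R$,

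$$\Phi^*=-(\tau+\kappa)\log(1+R),\qquad\Delta\le\kappa R+\tau\log(1+R).$$

The feasible loss $L=\kappa(A-1)$ gives $X+L\ge-\tau(A\wedge R)-\kappa$. Therefore, as $R\to\infty$,

$$V-\Phi^*\ge\kappa\log(1+R)-\kappa\ge\kappa\log(1+\Delta/\kappa)-\kappa-o(1).$$

### B. Implementation

For one customer, $\Phi(u;\kappa)=U_{\tau+\kappa}(X(u))$. Problem (9) is then ordinary risk-sensitive control of $(w_t,x_t)$ with risk aversion

$$\frac{\theta}{1+\theta\kappa}.$$

It needs neither the extra risk state nor the unbounded auxiliary controls of [1].

The compensation also has a simple description. Let $\Pi_t:=U_{\tau+\kappa}(X\mid\mathcal F_t)$ be the current certainty equivalent of the surplus. Then $\Pi_t=\Pi_0-(\tau+\kappa)\log M_t$. By Lemma 1(i), the customer bears the fraction

$$\frac{\kappa}{\tau+\kappa}\,\exp\Big(-\frac{\Pi_t-\min_{s\le t}\Pi_s}{\tau+\kappa}\Big)$$

of each martingale increment of $\Pi$. The customer takes the classical share $\kappa/(\tau+\kappa)$ when the outlook is the worst seen so far, and exponentially less as it recovers.

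For several customers, the compensation (12) depends only on the price noise and the customer's own noise. The optimization in (9), however, remains coupled through the price, and we do not decompose it.

## V. Application to Direct Load Control

### A. Comparison of Three Variance Limits

Let $n=1$ and write $-L=\int_0^T\gamma_t\,dW_t$, where $W=(W^0,W^1)$. The remaining-risk state of [1] is

$$dy_t=-\|\gamma_t\|^2dt+\zeta_t\,dW_t,\qquad y_0=S,$$

with a square-integrable control $\zeta$. The standing variance limit holds if and only if $\zeta$ can be chosen so that $0\le y_t\le S$ throughout.

Indeed, such a process satisfies $\mathrm{Var}(L\mid\mathcal F_\rho)=y_\rho-\mathbb E[y_T\mid\mathcal F_\rho]\le S$. Conversely, suppose that $L$ is feasible. Theorem 1, applied to $\pm L$, shows that $L$ has all moments. Hence the martingale $Z_t:=\mathbb E[\langle L\rangle_T\mid\mathcal F_t]$ is square integrable. It starts at or below $S$. Let $\rho$ be the first time it hits $S$, and put

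$$y_t:=S+Z_t-Z_{t\wedge\rho}-\langle L\rangle_t .$$

Before $\rho$, we have $\langle L\rangle_t\le Z_t\le S$ and $y_t=S-\langle L\rangle_t$. From $\rho$ on, $y_t=\mathrm{Var}(L\mid\mathcal F_t)$. In both cases $y_t\in[0,S]$.

There are thus three natural rules for the risk budget. It may never be replenished ($\zeta\equiv0$), it may be replenished up to $S$, or it may be replenished without a ceiling. The next proposition compares them when forecast errors are the only source of risk.

**Proposition 1.** *Let $n=1$, $S>0$ and $\sigma_0\equiv0$. Assume that $v:=\int_0^T(\sigma^P+\sigma^A)^2dt\in(0,\infty)$. Let $m^*$, assumed finite, be the supremum of $\mathbb EX(u)$ over deterministic controls. Define the risk premium $P$ as $m^*$ minus the principal's optimal value.*

*(i) If $\langle L\rangle_T\le S$ is required almost surely, then $P=(\sqrt v-\sqrt S)_+^2/(2\tau)$.*

*(ii) Under the standing variance limit,*

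$$\frac{v}{2(\tau+\sqrt S)}-(2+\log2)\sqrt S\ \le\ P\ \le\ \frac{v}{2(\tau+\sqrt S)} .$$

*(iii) If only $\mathrm{Var}(L)\le S$ is required, then $0\le P\le\sqrt{2v\log(1+v/S)}+\sqrt S$.*

*Proof.* The price and the load dynamics are deterministic. Hence $X(u)\le m^*+Z$ path by path, where $Z:=\int_0^T(\sigma^P+\sigma^A)\,dW^1_t$ is Gaussian with variance $v$. Deterministic controls approach this bound. In each case, therefore, $P=-\sup_LU_\tau(Z+L)\ge0$.

(i) The loss $L=-\min\{1,\sqrt{S/v}\}\,Z$ attains the stated premium. This settles the case $v\le S$. If $v>S$, then (11) and the bound on $\langle L\rangle_T$ give

$$U_\tau(Z+L)\le-\frac v{2(\tau+k)}+\frac S{2k}\qquad(k>0).$$

Take $k=\tau\sqrt S/(\sqrt v-\sqrt S)$.

(ii) Put $\kappa=\sqrt S$ and $P_0=v/(2(\tau+\kappa))$. Theorem 3(i) gives $P\le P_0$. For the other bound, define a probability $\mathbb Q$ by the density

$$\Lambda_T:=\exp\big(-(Z+P_0)/(\tau+\kappa)\big),$$

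and let $\Lambda_t$ be its density process. Write $I:=\mathbb E_{\mathbb Q}\log\Lambda_T$. By Jensen's inequality,

$$U_\tau(Z+L)\le\mathbb E_{\mathbb Q}[Z+L]+\tau I=-P_0-\kappa I+\mathbb E_{\mathbb Q}L. \tag{16}$$

Theorem 1 gives $L\le\kappa(\log2+A_T)$, where $A:=\log\bar M$. Since $H(M)$ is a martingale, $\mathbb E[A_T-A_\rho\mid\mathcal F_\rho]\le1$ for all stopping times $\rho\le T$.

We now use the standard duality between bounded potentials and maximal functions [20]. With $\rho_c:=\inf\{t:\Lambda_t\ge c\}$,

$$\mathbb E_{\mathbb Q}A_T=\mathbb E\int_0^T\Lambda_t\,dA_t\le\int_0^\infty\mathbb E\big[(A_T-A_{\rho_c})1_{\{\rho_c\le T\}}\big]dc\le\mathbb E\bar\Lambda_T .$$

For $c\ge1$, optional stopping gives $\mathbb Q(\bar\Lambda_T\ge c)=c\,\mathbb P(\bar\Lambda_T\ge c)$. Hence $\mathbb E\bar\Lambda_T=1+\mathbb E_{\mathbb Q}\log\bar\Lambda_T$.

Under $\mathbb Q$, $\log\Lambda$ is a Brownian motion with drift $1/2$ run on a deterministic clock. By time reversal, $\log(\bar\Lambda_T/\Lambda_T)$ is stochastically dominated by the overall maximum of a Brownian motion with drift $-1/2$. That maximum has mean one. Therefore $\mathbb E_{\mathbb Q}A_T\le2+I$, and (16) gives $U_\tau(Z+L)\le-P_0+\kappa(2+\log2)$.

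(iii) Let $a:=\sqrt{2v\log(1+v/S)}$ and $Y:=(-Z-a)_+$. Comparing the Gaussian density at $a+x$ and at $x\ge0$ gives $\mathbb EY^2\le\frac v2e^{-a^2/(2v)}\le S$. The loss $L=Y-\mathbb EY$ has variance at most $S$ and satisfies $Z+L\ge-a-\sqrt S$. ∎

For fixed $S$ and $v\to\infty$, the principal thus behaves as if her risk tolerance were $\tau$, $\tau+\sqrt S$ and $\infty$, respectively. A budget that is never replenished gives no gain to leading order. A limit checked only at signing lets her shift all large losses to the customer. Part (ii) also shows that, in this model, the loss from using compensation (12) stays bounded as the horizon grows.

### B. Uncapped Prices

The boundedness assumption in Corollary 2 excludes the lognormal price of [1]. For that price the answer is different.

**Proposition 2.** *Consider (1) with $\lambda_t=e^{w_t}$ and bounded price coefficients, where $\int_0^T\sigma_0^2\,dt>0$. Assume that $p_i$, $l_i$ and the comfort levels are bounded, and that each $|\tilde\sigma_i|$ is bounded above and away from zero. If all customers have standing limits with tolerances in $(0,\infty)$, then $V=-\infty$. If instead only $\mathrm{Var}(L^i)\le S_i$ is required, with $S_i>0$, the optimal value is finite.*

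*Proof.* The time integral in $X_i$ is at most $c_1(1+\int_0^T\lambda_t\,dt)$ for some constant $c_1$. Given $\mathcal G$, the stochastic integral is centered Gaussian with variance $\int_0^T\lambda_t^2\tilde\sigma_i^2\,dt$. Hence there are constants $c_2,c_3>0$ such that, for every control,

$$U_{\tau+2\kappa_i}(X_i\mid\mathcal G)\le c_2-c_3\int_0^T\lambda_t^2\,dt\le c_2-c_3T\exp\Big(\frac2T\int_0^Tw_t\,dt\Big).$$

The last exponential is a nondegenerate lognormal variable, so it has no positive exponential moment. Thus $\Phi(u;2\boldsymbol\kappa)=-\infty$. By Theorem 2, feasible losses satisfy $\mathbb Ee^{L^i/(2\kappa_i)}<\infty$. Inequality (10) now gives $V=-\infty$.

For the second statement, fix a control. Each $X_i$ is square integrable. For large $a$, the loss

$$L^i=(-X_i-a)_+-\mathbb E(-X_i-a)_+$$

has variance at most $S_i$, and $X_i+L^i$ is bounded below. The value is therefore greater than $-\infty$. It is at most $\sup_u\mathbb E\sum_iX_i<\infty$. ∎

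In this model, every contract with a finite objective value exposes some customer to conditional variances that exceed any fixed bound with positive probability.

## VI. Conclusions

We studied first-best Brownian contracts whose risk limits remain in force throughout the contract period. For bounded payoff rates and volatilities, a limit that respects the convex order affects the principal's long-run value only through its tolerance (2), provided that this is positive and finite. For a variance limit the tolerance is the square root of the risk share. High-water-mark compensation attains the long-run value. Under expected-loss limits it also dominates every feasible compensation up to a constant independent of the horizon.

The value bounds are informative when risk premiums are large relative to the tolerances, and they do not identify the exact optimum over a short period. The proofs use the continuity of martingales, so prices with jumps require a separate analysis.
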